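# Expedient and Monotone Learning Rules: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgers, Morales and Sarin studied learning rules for a decision maker who has finitely many strategies, plays each with positive probability, and receives payoffs in $[0,1]$. They showed that absolutely expedient rules and monotone rules are affine modifications of Cross' rule. They also characterised the monotone rules and proved that all of them are absolutely expedient. This paper gives a short, self-contained proof of these results for rules which are measurable in the payoff. The main step is an identity which writes twice the expected gain in payoff as a sum of expected gains in the probability of optimal play in auxiliary environments.

## 1 Introduction

Someone who learns by trial and error can be said to make progress in two ways: her expected payoff may rise, or she may become more likely to choose a best strategy. A learning rule is *absolutely expedient* if it achieves the first on average in every environment in which there is something to learn. It is *monotone* if it achieves the second. It is not evident that either property implies the other. A rule might, for instance, favour the best strategy while also moving probability from the second best to the worst.

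Börgers, Morales and Sarin (2001, 2004), henceforth BMS, examined these properties for finitely many strategies, payoffs in $[0,1]$, and current behaviour with full support. Their main theorem has four parts, which they state separately. All references to their results use the numbering of the 2001 version.

**(a)** Every absolutely expedient or monotone rule is unbiased and own-positive (their Lemma 1 and Proposition 2).

**(b)** The unbiased rules are exactly those which apply Cross' rule to affinely transformed payoffs, with coefficients obeying two families of linear equations (their Proposition 1).

**(c)** A rule is monotone if and only if it is unbiased and cross-negative (their Proposition 4).

**(d)** Every monotone rule, and hence every unbiased cross-negative rule, is absolutely expedient (their Proposition 3 and Corollary 1).

This paper proves all four parts from the definitions. No outside result is used.

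The main simplification concerns (d), the hardest part. BMS first translate monotonicity into conditions on coefficients, and then argue by induction on the number of distinct expected payoffs. The quadratic form of Oyarzun (2014) offers another route, on which one makes the same translation and then shows that the conditions make a matrix positive definite. The proof below needs no translation, no induction and no test for definiteness. To single out the strategies with expected payoff $c$, we replace each expected payoff $\pi_j$ by $1-(\pi_j-c)^2$. Those strategies are now the optimal ones, so a monotone rule raises their probability. The sum of these increases over $c$ is exactly twice the payoff gain in the original environment.

A second simplification is that a single tie-breaking argument yields unbiasedness, own-positivity and the sign of the cross effects. BMS use three separate perturbations.

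Sections 2 and 3 give the model, and Section 4 recalls Cross' rule. Section 5 proves (a) and (b), and Section 6 proves (c) and (d). Section 7 shows that the converses of (a) and (d) fail when there are three or more strategies. Earlier work is discussed in Section 8, and Section 9 contains closing remarks.

## 2 The Model of Learning

The set of strategies is $S=\{s_1,\dots,s_n\}$, where $n\ge2$. We regard the set $\Delta(S)$ of mixed strategies as a subset of $\mathbb R^n$. We write $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the vector of ones, and $\delta_{ij}$ for the Kronecker delta.

**Definition 1** *An* environment *$E=(\mu_1,\dots,\mu_n)$ assigns to each strategy $s_j$ a Borel probability measure $\mu_j$ on $[0,1]$, its payoff distribution.*

For $p\in[0,1]^n$, let $[p]$ be the environment in which each $s_j$ pays $p_j$ with certainty. The mixture $(1-t)E+tE'$ of two environments assigns the measure $(1-t)\mu_j+t\mu_j'$ to $s_j$.

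Today the decision maker draws a strategy from a fixed $\sigma\in\Delta(S)$ and observes its payoff.

**Assumption 1.** *$\sigma_i>0$ for all $i$.*

**Definition 2** *A* learning rule *$L$ specifies, for each $s_j\in S$ and $x\in[0,1]$, the mixed strategy $L(s_j,x)\in\Delta(S)$ to be used tomorrow if $s_j$ paid $x$ today.*

**Assumption 2.** *Each function $L(s_j,\cdot)$ is Borel measurable.*

Both assumptions hold throughout. The second is weaker than the continuity assumed in BMS (2001). BMS also treat rules with general state spaces, by imposing their properties at each state in which behaviour has full support. The results below apply to such rules state by state.

## 3 Absolute Expediency and Monotonicity

Let $\pi(E)$ be the vector of expected payoffs $\pi_j=\int x\,d\mu_j$, and let $S^*(E)$ be the set of strategies whose expected payoff is highest. Call $E$ *trivial* if $S^*(E)=S$. The expected changes in the mixed strategy and in the expected payoff are

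$$f(E)=\sum_{j=1}^n\sigma_j\int L(s_j,x)\,d\mu_j(x)-\sigma,\qquad g(E)=\sum_{i=1}^n\pi_i(E)f_i(E).$$

Two facts are immediate. The coordinates of $f(E)$ sum to zero, and both $\pi$ and $f$ are affine with respect to mixtures of environments.

**Definition 3** *$L$ is* absolutely expedient *if $g(E)>0$ whenever $E$ is non-trivial.*

**Definition 4** *$L$ is* monotone *if $\sum_{s_i\in S^*(E)}f_i(E)>0$ whenever $E$ is non-trivial.*

**Remark 1** *For $n=2$ the two properties coincide, because $g=(\pi_1-\pi_2)f_1=(\pi_2-\pi_1)f_2$.*

## 4 An Example

**Example 1** *The rule of Cross (1973) is $L(s_j,x)=\sigma+x(e_j-\sigma)$.*

For this rule $f_i=\sigma_i\sum_j\sigma_j(\pi_i-\pi_j)$, which is the replicator equation, and

$$g=\tfrac12\sum_{i,j}\sigma_i\sigma_j(\pi_i-\pi_j)^2 .$$

The rule is therefore both monotone and absolutely expedient. The squared differences in this formula suggest the auxiliary environments of Section 6.

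## 5 Unbiasedness

**Definition 5** *$L$ is* unbiased *if $f(E)=0$ whenever $E$ is trivial.*

We begin with the tie-breaking argument.

**Lemma 1** *Let $s_i\in S^*(E)$. Suppose either that $L$ is monotone, or that $L$ is absolutely expedient and $E$ is trivial. Then*

$$f_i(E)\ge0\qquad\text{and}\qquad f_i([e_i])>0 .$$

*Consequently, a rule which is monotone or absolutely expedient is unbiased.*

**Proof:** For $0<t\le1$ put $E_t=(1-t)E+t[e_i]$. Its vector of expected payoffs is $(1-t)\pi(E)+te_i$, so $s_i$ is its only optimal strategy. If $L$ is monotone, then $f_i(E_t)>0$. If $E$ is trivial, then $g(E_t)=tf_i(E_t)$ because the coordinates of $f$ sum to zero, and so absolute expediency gives the same inequality. In either case

$$(1-t)f_i(E)+tf_i([e_i])>0 .$$

Letting $t\to0$ gives the first inequality, and setting $t=1$ gives the second.

In a trivial environment every strategy is optimal. The coordinates of $f(E)$ are then non-negative and sum to zero, so they vanish. Q.E.D.

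The next result is part (b). Cross' rule is the case in which all $A_{ji}=0$ and all $B_{ji}=1$.

**Proposition 1** *$L$ is unbiased if and only if there are $n\times n$ matrices $A$ and $B$ such that, for all $i$, $j$ and $x$,*

$$L(s_j,x)_i=\sigma_i+(\delta_{ij}-\sigma_i)(A_{ji}+B_{ji}x),\tag{1}$$

*and, for all $i$,*

$$A_{ii}=\sum_j\sigma_jA_{ji},\qquad B_{ii}=\sum_j\sigma_jB_{ji}.\tag{2}$$

*In that case $A$ and $B$ are unique, and the matrix $M$ with entries $M_{ij}=\sigma_j(\delta_{ij}-\sigma_i)B_{ji}$ satisfies*

$$f(E)=M\pi(E)\ \text{ for all }E,\qquad M\mathbf 1=0.\tag{3}$$

**Proof:** For any rule of the form (1), the definition of $f$ gives

$$f_i(E)=\sigma_i\Big(A_{ii}-\sum_j\sigma_jA_{ji}\Big)+(M\pi(E))_i,\qquad (M\mathbf 1)_i=\sigma_i\Big(B_{ii}-\sum_j\sigma_jB_{ji}\Big).$$

The trivial environments are those with $\pi(E)=c\mathbf 1$ for some $c\in[0,1]$. Hence such a rule is unbiased exactly when (2) holds, and then (3) holds as well.

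It remains to show that an unbiased rule has the form (1). Start from $[x\mathbf 1]$, and replace the payoff of $s_j$ by the lottery which pays $1$ with probability $x$ and $0$ otherwise. Both environments are trivial, so $f=0$ in both. Only the $j$-th term in the definition of $f$ is affected, and $\sigma_j>0$. Therefore

$$L(s_j,x)=(1-x)L(s_j,0)+xL(s_j,1).$$

Since $0<\sigma_i<1$, the quotient $(L(s_j,x)_i-\sigma_i)/(\delta_{ij}-\sigma_i)$ is a well-defined affine function of $x$. Equation (1) says precisely that its intercept is $A_{ji}$ and its slope is $B_{ji}$. Q.E.D.

**Definition 6** *Call an unbiased rule* own-positive *if all diagonal entries of $B$ are strictly positive.*

**Proposition 2** *Every monotone or absolutely expedient rule is unbiased and own-positive.*

**Proof:** By Lemma 1 the rule is unbiased, and $0<f_i([e_i])=M_{ii}=\sigma_i(1-\sigma_i)B_{ii}$ for every $i$. Q.E.D.

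This establishes part (a).

## 6 Monotone and Cross-Negative Rules

We now come to the main step. All it uses from Proposition 1 is that $f$ is linear in $\pi$ and vanishes on constant vectors.

**Proposition 3** *Monotonicity implies absolute expediency.*

**Proof:** Let $L$ be monotone. By Lemma 1 it is unbiased, so (3) holds. Take a non-trivial environment $E$ with expected payoffs $\pi$, and write $\pi^2=(\pi_1^2,\dots,\pi_n^2)$.

For each $c$ in the set $\{\pi_1,\dots,\pi_n\}$, let $E^c$ be the environment in which $s_j$ pays $1-(\pi_j-c)^2\in[0,1]$ with certainty. Then

$$S^*(E^c)=\{s_i:\pi_i=c\}.$$

These sets partition $S$, and none of them is all of $S$.

The payoff vector of $E^c$ is $(1-c^2)\mathbf 1+2c\pi-\pi^2$. So, by (3),

$$f_i(E^c)=2\pi_if_i(E)-f_i([\pi^2])\qquad\text{for }s_i\in S^*(E^c).$$

Add these equations over all strategies. The coordinates of $f([\pi^2])$ sum to zero, which leaves

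$$2g(E)=\sum_c\ \sum_{s_i\in S^*(E^c)}f_i(E^c).\tag{4}$$

Each inner sum is strictly positive by the definition of monotonicity. Q.E.D.

It remains to describe the monotone rules in terms of their coefficients.

**Definition 7** *Call an unbiased rule* cross-negative *if*

*(i) $B_{ji}\ge0$ whenever $i\ne j$; and*

*(ii) for each non-empty proper subset $C$ of $S$, some pair $s_i\in C$, $s_j\notin C$ has $B_{ji}>0$.*

**Proposition 4** *The monotone rules are exactly the unbiased cross-negative rules.*

**Proof:** By Lemma 1 we may assume that $L$ is unbiased. Let $m$ be the highest expected payoff in $E$. By (3), $f(E)=M(\pi-m\mathbf 1)$, and hence

$$f_i(E)=\sum_{s_j\notin S^*(E)}\sigma_i\sigma_jB_{ji}(m-\pi_j)\qquad\text{for }s_i\in S^*(E).\tag{5}$$

*Sufficiency:* Let $E$ be non-trivial, and sum (5) over $S^*(E)$. By (i) no term is negative. By (ii), with $C=S^*(E)$, some term is positive.

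*Necessity:* In $E=[\mathbf 1-e_j]$ every $s_i$ with $i\ne j$ is optimal. Thus (5) and Lemma 1 give $\sigma_i\sigma_jB_{ji}=f_i(E)\ge0$, which is (i). For (ii), let the strategies in $C$ pay $1$ and the others pay $0$. The sum of (5) over $C$ is positive by monotonicity, so one of its terms is positive. Q.E.D.

Combining the last two propositions gives:

**Corollary 1** *All unbiased cross-negative rules are absolutely expedient.*

This completes the proof of (a)–(d).

**Remark 2** *The derivation of (4) used only (3). Substituting (5) into it extends the formula of Example 1 to every unbiased rule:*

$$g(E)=\tfrac12\sum_{i,j}\sigma_i\sigma_jB_{ji}(\pi_i-\pi_j)^2 .$$

## 7 Cross-Positive Rules

BMS call an unbiased rule *cross-positive* when it fails to be cross-negative. Their Examples 3 and 4 and their appendix show that a rule which is both own-positive and cross-positive may or may not be absolutely expedient. A single family gives both conclusions, for every $n\ge3$ and every $\sigma$ with full support.

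**Example 2** *Let $n\ge3$ and $0<\theta<1$. Define*

$$N=\sum_{k\ne3}(e_k-e_3)(e_k-e_3)^{\top}-\theta(e_1-e_2)(e_1-e_2)^{\top},\qquad L(s_j,x)=\sigma+\frac{\eta x}{\sigma_j}Ne_j .$$

The columns of $N$ sum to zero, so by Assumption 1 this is a learning rule for all small $\eta>0$. We have $f=\eta N\pi$ and $N\mathbf 1=0$. The rule is therefore unbiased, with $M=\eta N$. It is own-positive because the diagonal of $N$ is positive. It is not cross-negative, and hence not monotone, because $N_{12}=\theta>0$ means that $B_{21}<0$.

The expected gain in payoff satisfies

$$g/\eta=\sum_{k\ne3}(\pi_k-\pi_3)^2-\theta(\pi_1-\pi_2)^2\ \ge\ (1-2\theta)\sum_{k\ne3}(\pi_k-\pi_3)^2,$$

since $(a-b)^2\le2a^2+2b^2$. Thus the rule is absolutely expedient if $\theta<\frac12$. It is not absolutely expedient if $\theta\ge\frac12$, because $\pi=(1,0,\frac12,\dots,\frac12)$ then gives $g/\eta=\frac12-\theta\le0$.

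## 8 Related Literature

The model, the statements (a)–(d) and the two phenomena of Section 7 are due to BMS. So are the comparison of a sure payoff with a lottery in Proposition 1, formula (5), and the use of that formula for sufficiency and for condition (ii) in Proposition 4. These steps were already short, and I have only condensed them.

Lemma 1 reorganises their idea of perturbing a trivial environment. Mixing the whole environment with $[e_i]$ lets one argument serve three purposes. It also covers the case in which all payoffs equal $1$, where no payoff can be raised. I have worked from the 2001 text. As I recall it, the 2004 version uses finitely supported distributions and perturbs probabilities rather than payoffs, so I claim no novelty for dispensing with continuity.

The closest later work is Oyarzun (2014). He writes $g$ as a quadratic form in relative expected payoffs and uses its matrix to characterise all absolutely expedient rules, a problem which BMS had left open. My description of his paper, and the comparison in Section 1, rest on its abstract. A matrix criterion for absolute expediency yields (d) once one knows which matrices monotone rules have and has checked that these satisfy the criterion. Identity (4) removes both tasks. In particular, the strict inequality $g>0$ comes straight from the definition of monotonicity, with no appeal to the connectivity condition (ii). I do not know of an earlier use of (4) for learning rules.

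The algebra behind (4) is borrowed from the theory of Markov processes. For a monotone rule, $-M$ generates a Markov chain for which the uniform distribution is invariant, and Remark 2 is the usual formula for its Dirichlet form. Applying a generator to the function $(u-u(y))^2$ at the point $y$ is the standard way to see that the *carré du champ* is non-negative. Bakry, Gentil and Ledoux (2014) give an account of this operator, and Benaïm (2014) uses Dirichlet forms to study population games and learning models. What is added here is the reading of that test function as an environment, to which the hypothesis of monotonicity applies directly.

Both properties come from the literature on learning automata. As BMS explain, absolute expediency goes back to Lakshmivarahan and Thathachar (1973), and monotonicity was studied by Toyama and Kimura (1977). Narendra and Thathachar (1989) note that the two are equivalent within a narrower class of rules, which are assumed to be affine in payoffs.

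## 9 Conclusion

The theorem of BMS follows from three operations on environments. Breaking a tie shows that the rule is unbiased and determines the signs of its coefficients. Replacing a sure payoff by a lottery shows that expected motion is linear in expected payoffs. Replacing $\pi_j$ by $1-(\pi_j-c)^2$ makes each payoff level optimal in turn. The last operation explains why a requirement which mentions only the best strategies controls the payoff from all of them.
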